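# Still Mine: Asymptotically Foolproof Ownership Identification of Generic Exact-Arithmetic Transformers Behind Hidden Sampling Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao proposed classifying the threat models under which LLM ownership admits a consistent, non-invasive, black-box test, and conjectured that impersonating a model is hard. We address both problems for almost every Llama-style transformer with at least three blocks and standard width ratios. We assume exact real arithmetic and unbounded context length.

The suspect may sit inside any terminating program that samples from it. The program may add system prompts, rewrite inputs, reason privately, replace the output layer and decoder, and reveal just one bit. We prove a dichotomy. Either the answer probabilities can be produced with no output layer at all, as under greedy decoding, or they determine every block after the first, up to symmetry, among generic models. Consequently, on a full-measure set of weights, a threat model about these blocks has a foolproof black-box test against all nondegenerate pipelines exactly when it has a foolproof white-box test. We characterize these threat models.

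We also prove an exact form of the impersonation conjecture. Any computation by algebraic operations, exp and log that reproduces one logit gap per prompt needs as many exp and log steps as the model uses after its first sublayer. The exempt prompts number at most twice the real parameters involved. We give no convergence rates or efficient algorithms.

## Introduction

A stolen LLM is rarely served bare. Its operator can prepend instructions, let it reason privately, sample it several times and rewrite the result. The owner then knows neither what the model was asked nor what it said. We ask whether ownership can still be decided. Four lines of work bear on this question.

**#1: White-Box Methods**

Weight comparisons can recognize fine-tuned and otherwise modified copies [7, 8]. They require the suspect's weights.

**#2: Watermarks**

Christ et al. [9] prove that a mark planted in the output biases resists removal, under assumptions on the attacker. Planting the mark changes the model.

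**#3: Non-Invasive Black-Box Methods**

Kuditipudi et al. [10] obtain exact false-positive control from the order of the training data, and establish power experimentally. Finlayson et al. [11, 12] find signatures of the final normalization and output layer in log-probabilities and token rankings. A malicious host can defeat many practical fingerprints [13].

**#4: Identifiability**

Fefferman [14] showed that a generic deep tanh network is determined by its input-output map. Konda [15] proves this for Llama-style decoders on continuous inputs. Recent attacks extract small transformers from logits on chosen token sequences [16]. These works recover more of the weights than we do, but their observer knows the network's inputs and sees its outputs. Our observer has neither.

**The Formal Program**

Bao [1] asks which threat models admit a foolproof test. That paper treats hidden decoding parameters, for any architecture, under a nondegeneracy axiom on innocent models. It excludes reasoning, system prompts and derived weights, and it leaves impersonation as a conjecture.

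**The scope of this paper**

We work with generic Llama-style models in exact arithmetic. The *core* of a model consists of all blocks after the first, up to symmetry.

1. Final answers determine the core through every nondegenerate sampling pipeline (Theorem 1). The core can be estimated consistently without knowing the suspect's size or tokenizer (Theorem 2).
2. On a full-measure set of weights, we classify the threat models about cores that admit foolproof tests (Theorem 3).
3. Exact impersonation by any exp-log computation costs a forward pass on all but boundedly many prompts (Theorem 4).

The main idea is that the square root in the last RMSNorm is a fingerprint. On a long context it generates a quadratic field extension that determines the core. By Ax's theorem, sampling probabilities built from this root are algebraically independent of those of any rival that is no deeper and lacks the root. A pipeline can only form polynomials in its sampling probabilities, so it cannot remove the fingerprint while still depending on them.

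## Setting

**Threat Model: Ownership Obfuscation via a Hidden Sampling Pipeline**

- The suspect service runs an unknown transformer inside an unknown deployment, as defined below.
- The operator knows our test and may choose the deployment accordingly.
- We may query the service as often as we like. Queries are answered independently.
- Goal: decide whether the suspect's core belongs to a set $\mathcal S$ of stolen cores or a set $\mathcal I$ of innocent ones.

**Threats not considered**

We do not cover degenerate deployments or a null set of weights. Floating-point weights lie in that null set; Corollary 2 gives a limited tolerance to rounding. We make no claim about the embeddings or the first block.

**Definitions**

Write td for transcendence degree, acl for algebraic closure in $\mathbb C$, and dim for dimension over $\mathbb Q$. We use one result from transcendence theory.

**Fact 1** (Ax [2]; in this form Kirby [3, Theorem 1.2 and Remark 3.4]): There is a countable algebraically closed field $C\subset\mathbb C$, closed under exp, such that
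$$\operatorname{td}(\Lambda,e^\Lambda/C)\ge\dim(\Lambda/C)$$
for every $\mathbb Q$-space $\Lambda\supseteq C$ with $\dim(\Lambda/C)<\infty$.

*Bodies.* A *shape* specifies a finite vocabulary, a width $d$, and $L$ blocks. Each block has $H$ heads of dimension $k$ and $m$ neurons. The shape also specifies an orthogonal $k\times k$ rotary matrix $\Theta$ of infinite order with entries in $C$, as in standard RoPE. There are countably many shapes. A shape is *admissible* if
$$L\ge3,\qquad d\ge2,\qquad Hk\ge d,\qquad m\ge2d.$$

A *body* is a shape with real weights, not including an output layer. A *context* $y$ is a start token followed by other tokens. Its prefix of length $r$ is $y_{\le r}$.

Let $J=2L$, and let $h_0(y)$ be the embedding of the last token. For the residual vector $h_j(y)$ after sublayer $j$, put
$$Q_j(y)=1+|h_j(y)|^2,\qquad n_j(y)=h_j(y)/\sqrt{Q_j(y)}.$$
This is RMSNorm with positive epsilon, after rescaling and absorbing the gains. Both kinds of sublayer have the form
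$$h_j(y)=h_{j-1}(y)+\sum_i\sum_r p_{ir}b_{ir},\qquad p_{ir}=\frac{e^{s_{ir}}}{\sum_\rho e^{s_{i\rho}}},\tag{1}$$
with *scores* $s_{ir}$ and *values* $b_{ir}$. Let $t=|y|$, $n^r=n_{j-1}(y_{\le r})$ and $n=n^t$.

- **Attention ($j$ odd).** For head $i$ and $1\le r\le t$, we have $s_{ir}=n^{\top}S_i(t-r)n^r$ and $b_{ir}=M_in^r$. Here $S_i(\Delta)=(W_i^Q)^\top\Theta^\Delta W_i^K$ and $M_i=W_i^OW_i^V$.
- **SwiGLU MLP ($j$ even).** For neuron $i$, we have $s_{i1}=0$, $b_{i1}=0$, $s_{i2}=g_i\cdot n$ and $b_{i2}=(g_i\cdot n)(u_i\cdot n)v_i$. We abbreviate $p_i=p_{i2}$ and $b_i=b_{i2}$.

The *exponents* $U_j(y)$ are the numbers $s_{ir}-s_{i1}$ with $r\ge2$.

*Cores.* The core is the collection of all $g_i$, $v_iu_i^\top$, $M_i$ and $S_i(\Delta)$ in sublayers $3,\dots,J$. It is taken modulo one orthogonal change of basis of $\mathbb R^d$ and reorderings of the heads and neurons.

*Deployments.* A deployment consists of a body, a finite list of triples $(w,\beta,\varphi)\in\mathbb R^d\times\mathbb R\times\mathbb R$, and a computer program with fair coins.

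- Given a user input, the program makes *calls* on contexts of its choosing and then prints an answer. It halts for every sequence of coins and call outcomes, so each input has a finite execution tree.
- A call on $y$ samples by softmax from a nonempty set of surviving symbols in a fixed finite alphabet. Each survivor has logit $w\cdot n_J(y)+\beta+\nu\varphi$, for a listed triple and an integer $0\le\nu\le|y|$.
- The survivors, triples and integers are the *discrete choices*. They may be arbitrary functions of the input and the execution history.

The vectors $w$ absorb the output layer, the temperature and the repetition penalty. The terms $\beta$ and $\nu\varphi$ cover biases and the other penalties. The survivor sets cover every truncation rule. The program covers system prompts, retrieval, bounded hidden reasoning, voting and rewriting.

The *behavior* of a deployment lists the probability of each answer on each input. It is *degenerate* if it is also the behavior of a deployment in which every $w$ is zero.

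Comment: Every body can produce every degenerate behavior, so this exclusion is necessary in our threat model. Purely greedy decoding, which [1] also excludes, is degenerate because the survivor sets do all the work. Corollary 1 shows that ordinary sampling is nondegenerate.

*Genericity.* A body of admissible shape is *generic* if it satisfies the following conditions.

- **(G1)** No nontrivial $C$-linear combination of the exponents $U_j(y)$, over all $j\ge2$ and all $y$, lies in the $C$-span of $1$ and the first-sublayer scores.
- **(G2)** In each MLP, any $d$ of the $g_i$ are linearly independent, and so are any $d$ of the $v_i$. The norms $|g_i|$ are distinct, $u_1$ and $u_2$ are linearly independent, and every $b_i$ is nonzero at every context. No nonempty partial sum of $\sum_i(g_i\cdot\xi)(u_i\cdot\xi)v_i$ vanishes identically in $\xi$.
- **(G3)** In each attention sublayer $j\ge3$, the images of the $M_i$ span $\mathbb R^d$. The inputs $n_{j-1}(y)$ at any $d+1$ contexts are affinely independent. For each $i$, the vectors $M_in_{j-1}(y)$ are nonzero and distinct.

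**Lemma 1:** Almost every body of each admissible shape is generic.

Proof: See the Appendix. □

## Theoretical Consequences of Identical Behavior

Primes refer to body B.

**Theorem 1:** Let A be generic. Suppose that deployments of A and B have the same nondegenerate behavior.

(a) If B is generic, then A and B have the same core.

(b) If B is any body with $L'\le L$, $m'\le m$ and $d'\le d$, then all three are equalities, and the last MLPs agree up to symmetry.

The two deployments may use different vocabularies, contexts and programs. The weights of B and both lists may depend on A in any way.

**A tower of fields**

For the rest of this section A is generic and B is arbitrary. Let $K$ be generated over $C$ by the weights and lists of both deployments. Define
$$\delta(\Lambda)=\operatorname{td}(\Lambda,e^\Lambda/K)-\dim(\Lambda/C).\tag{2}$$
Fact 1 gives $\delta\ge-\operatorname{td}(K/C)$. Following the hull construction of [3, 4], choose $\Lambda_0$ minimizing $\delta$ among the spaces that have finite dimension over $C$ and contain all listed $\beta$ and $\varphi$. Put $F_0=\operatorname{acl}(K,\Lambda_0,e^{\Lambda_0})$. By minimality,
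$$\operatorname{td}(\Lambda,e^\Lambda/F_0)\ge\dim(\Lambda/\Lambda_0)\tag{3}$$
for every finite-dimensional extension $\Lambda$ of $\Lambda_0$.

Let $\Lambda_j$ be spanned over $\mathbb Q$ by $\Lambda_{j-1}$ and the sublayer-$j$ exponents of both bodies at all contexts. Put
$$R_j=F_{j-1}(e^{\Lambda_j}),\qquad F_j=\operatorname{acl}(R_j).$$
By (1), the scores and values of sublayer $j$ lie in $F_{j-1}$. Hence $\Lambda_j\subset F_{j-1}$, and $h_j$ has coordinates in $R_j$.

**Lemma 2:** If $x_1,\dots,x_a\in F_{j-1}$ are $\mathbb Q$-independent modulo $\Lambda_{j-1}$, then their exponentials are algebraically independent over $F_{j-1}$.

Proof: Suppose there is a relation. Descending the tower, choose a finite-dimensional extension $\Lambda\subseteq\Lambda_{j-1}$ of $\Lambda_0$ such that $F=\operatorname{acl}(F_0,e^\Lambda)$ contains $\Lambda$, the $x_i$ and the coefficients of the relation. Then $\operatorname{td}(F/F_0)\le\dim(\Lambda/\Lambda_0)$. Applying (3) to $\Lambda+\sum\mathbb Qx_i$ gives $\operatorname{td}(e^{x_1},\dots,e^{x_a}/F)\ge a$, a contradiction. □

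Thus any finitely many elements of $R_j$ can be treated as rational functions over $F_{j-1}$, in variables for which the relevant exponentials are constants times Laurent monomials. We use three standard facts.

- Laurent polynomials factor uniquely, and the Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors.
- Substituting multiplicatively independent monomials for the variables preserves squarefreeness and the absence of a common factor. This holds because a surjective homomorphism of tori is smooth in characteristic zero.
- Square roots of elements of $R_j^\times$ that are distinct modulo squares are linearly independent over $R_j$.

A number or vector has *class $D$ at level $j$* if its coordinates lie in $R_j\sqrt D$. Classes are taken modulo squares. In particular, $n_j(y)$ has class $Q_j(y)$.

Enumerate the contexts of A by increasing length. Let $F_j^{<y}$ be the algebraic closure of $F_{j-1}$ together with the exponentials of $U_j(z)$ for all contexts $z$ before $y$.

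**Lemma 3:** There is $t_0\ge d+2$ such that the following holds whenever $|y|\ge t_0$ and $2\le j\le J$. Each of the tuples $e^{U_j(y)}$, $h_j(y)$ and $n_j(y)$ is algebraically independent over $F_j^{<y}$.

Proof: The rotary matrices have entries in $C$ and the vocabularies are finite. So $\Lambda_1$ lies in a finite-dimensional vector space over $C$. By (G1), the intersection of this space with the $C$-span of A's sublayer-2 exponents involves only finitely many contexts. For long $y$, the tuple $U_2(y)$ is therefore independent modulo $\Lambda_1$ and the earlier tuples $U_2(z)$. Lemma 2 proves the claim for $e^{U_2(y)}$.

Suppose the claim holds for $e^{U_j(y)}$. It then holds for the $p_{ir}$ with $r\ge2$, which generate the same field. By (G2) and (G3), the affine map $p\mapsto h_j$ in (1) is onto. This proves the claim for $h_j(y)$. It follows for $n_j(y)$, since $h=n/\sqrt{1-|n|^2}$.

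A nontrivial rational combination of $U_{j+1}(y)$ is a polynomial in $n_j(y)$ over $F_j^{<y}$ with no constant term. It is nonzero by (G1), so it lies outside $F_j^{<y}$. That field contains $\Lambda_j$ and every earlier $U_{j+1}(z)$. Lemma 2 completes the induction. □

**Lemma 4:** Let $|y|\ge t_0$, $2\le j\le J$ and $h=h_j(y)$. If $P\ne0$ is a symmetric matrix over $F_{j-1}$, then $1+h^\top Ph$ is not a square in $R_j$. Moreover, the classes $Q_j(y)$ with $|y|\ge t_0$ are nontrivial and distinct.

Proof: The polynomial $1+\xi^\top P\xi$ has degree two, constant term one and no linear term, so it is squarefree. Since $p\mapsto h$ is onto, $q(p)=1+h^\top Ph$ is also squarefree and nonconstant.

By (G2) and (G3), the map $p\mapsto h$ remains onto on each hyperplane $p_{ir}=0$, including $r=1$. So $q$ vanishes identically on none of these hyperplanes. Away from them, the ratios $p_{ir}/p_{i1}=e^{s_{ir}-s_{i1}}$ are coordinates. Hence $q$ has a simple zero along a hypersurface of the torus. This persists under monomial substitution, so $q$ is not a square in $R_j$.

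By Lemma 3, two distinct long contexts involve independent variables. The product of their $Q_j$ therefore still has a simple zero. □

**Lemma 5 (the normalizer is a fingerprint):** Suppose $J'=J$. Let $y$ and $y'$ be contexts of A and B, of lengths $t\ge t_0+k+k'+2$ and $t'$. Suppose that $Q_J(y)$ and $Q'_J(y')$ define the same class, and that
$$(m',d',H'(t'-1))\le(m,d,H(t-1))$$
in lexicographic order. Then the cores are equal.

Proof: Deferred to the end of this section (★). □

**Lemma 6 (a pipeline cannot erase it):** Suppose that $J'\le J$ and that the two deployments have the same behavior. Call a context $y$ of A *matched* if some nonzero $w'\cdot n'_{J'}(y')$, with $w'$ in B's list, has class $Q_J(y)$ at level $J$.

If only finitely many contexts are matched, then there is $t_1$ with the following property. Replacing the vectors $n_J(y)$ with $|y|\ge t_1$ by arbitrary real vectors, while keeping the discrete choices fixed, does not change the behavior. In particular, the behavior is degenerate.

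Proof: By Lemma 4 we can choose $t_1\ge t_0$ so that each context of length at least $t_1$ is unmatched and shares its class with no other context of A. Call these contexts long.

Let $\omega_1,\dots,\omega_s$ be a $\mathbb Z$-basis of the group generated by A's listed vectors. Let $\Gamma$ be the $\mathbb Q$-span of $\Lambda_J$, all the numbers $w'\cdot n'_{J'}(y')$, and the numbers $\omega_l\cdot n_J(y)$ for short $y$.

The numbers $\omega_l\cdot n_J(y)$ for long $y$ are $\mathbb Q$-independent modulo $\Gamma$. Indeed, separating a relation by classes gives $(\sum_lq_l\omega_l)\cdot n_J(y)=0$ for each long $y$. Lemma 3 then forces every $q_l$ to vanish. By Lemma 2, the numbers
$$X_{y,l}=e^{\omega_l\cdot n_J(y)}\qquad(y\text{ long})$$
are algebraically independent over $F=F_J(e^\Gamma)$.

An answer probability is a finite sum of products of coin and call probabilities. Computed from B's deployment, it lies in $F$. Computed from A's, it is a rational function of the $X_{y,l}$ over $F$. This rational function must therefore be constant. Its softmax denominators are positive at all positive $X$, which proves the first claim.

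Now replace $n_J(y)$ by zero at long contexts. Absorb the finitely many numbers $w\cdot n_J(y)$ at short contexts into new biases. The resulting deployment has the same behavior, and every $w$ in it is zero. □

**Proof of Theorem 1:** In (a) the hypotheses are symmetric, so in both parts we may assume $J'\le J$. By Lemma 6, infinitely many contexts are matched. If $J'<J$, then every $w'\cdot n'_{J'}(y')$ lies in $F_{J-1}$ and has trivial class, contradicting Lemma 4. Thus $J'=J$.

Part (b) now follows from Lemma 7 below. For (a), take $t_0$ valid for both bodies. Distinct long contexts have distinct classes, so they are matched to distinct contexts of B. We can therefore take both members of a matched pair as long as we like. Exchange A and B if necessary to obtain the lexicographic inequality, and apply Lemma 5. □

**Corollary 1:** A deployment of a generic body is nondegenerate if, for infinitely many $y$, some answer probability changes when $n_J(y)$ is varied with the discrete choices fixed.

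Proof: Otherwise, apply Lemma 6 with B = A and every $w'$ equal to zero. □

### Deferred Proofs (★)

**Lemma 7 (MLP step):** Let $j\ge4$ be even and $|y|\ge t_0$. Suppose that $Q_j(y)$ and $Q'_j(y')$ define the same class. Then $(m',d')\ge(m,d)$ lexicographically.

In the case of equality, there is an orthogonal matrix $O$ over $K$ such that, after reordering neurons,
$$h'_{j-1}(y')=Oh_{j-1}(y),\qquad g_i'=Og_i,\qquad v_i'u_i'^\top=Ov_iu_i^\top O^\top.$$
Hence $h_j'(y')=Oh_j(y)$. The matrix $O$ is determined by the weights of this sublayer.

Proof: Write $c=h_{j-1}(y)$, $n=n_{j-1}(y)$ and $n'=n'_{j-1}(y')$.

*Step 1: the gates.* Put $E_i=e^{g_i\cdot n}$ and
$$\widetilde Q=Q_j(y)\prod_i(1+E_i)^2.$$
As a polynomial in $p$, $Q_j=1+|c+\sum p_ib_i|^2$ is a positive real quadratic, so it is squarefree. No $1+E_i$ divides $\widetilde Q$, because $b_i\ne0$. Thus $\widetilde Q$ is squarefree.

Its Newton polytope in the variables $E_i$ is $[0,2]^m$. Indeed, the corner coefficients are the positive numbers $1+|c+\sum_{i\in I}b_i|^2$ for $I\subseteq\{1,\dots,m\}$.

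Define $\widetilde Q'$ in the same way, omitting neurons with $b_i'=0$. Since $\widetilde Q\widetilde Q'$ is a square, $\widetilde Q$ divides $\widetilde Q'$. Comparing the dimensions of Newton polytopes gives $m'\ge m$.

Suppose $m'=m$. Then no neuron was omitted, and B's exponents are independent modulo $\Lambda_{j-1}$. So $\widetilde Q'$ is also squarefree and is a unit times $\widetilde Q$. The two parallelotopes are translates and have the same edge vectors up to sign. After reordering,
$$g_i'\cdot n'-\epsilon_i\,g_i\cdot n\in\Lambda_{j-1},\qquad\epsilon_i=\pm1.$$
At level $j-1$, this difference has trivial class, while $g_i\cdot n$ is nonzero and has nontrivial class. Therefore $n$ and $n'$ have the same class, and $g_i'\cdot n'=\epsilon_i\,g_i\cdot n$ exactly.

*Step 2: the rotation.* The $g_i$ span $\mathbb R^d$, so $n=Mn'$ for a matrix $M$ over $K$. By Lemma 3, $M$ has rank $d$. Hence $d'\ge d$.

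Suppose $d'=d$, and put $O=M^{-1}$. Then
$$Q_{j-1}/Q'_{j-1}=Q_{j-1}(1-|n'|^2)=1+c^\top(I-O^\top O)c$$
is a square in $R_{j-1}$. Lemma 4 shows that $O$ is orthogonal, so $h'_{j-1}=Oc$. Lemma 3 gives $g_i'=\epsilon_iOg_i$. By (G2), these equations determine the reordering and the signed images of the $g_i$. Change B's basis so that $O=I$.

*Step 3: the remaining weights.* Put
$$a_i=(g_i\cdot n)(u_i'\cdot n)v_i',\qquad c'=c-\sum_{\epsilon_i=-1}a_i.$$
Since $p_i'=1-p_i$ when $\epsilon_i=-1$, we have $h_j'=c'+\sum p_ia_i$.

The polynomial $Q_j'\prod(1+E_i)^2$ is a unit times $\widetilde Q$ and also has Newton polytope $[0,2]^m$. So $Q_j'=\kappa Q_j$ with $\kappa\in F_{j-1}$. Comparing coefficients in $p$ gives
$$|a_i|^2=\kappa|b_i|^2,\qquad c'\cdot a_i=\kappa\,c\cdot b_i,\qquad1+|c'|^2=\kappa(1+|c|^2).$$
The vectors $a_i$, $b_i$ and $c'$ are rational functions of $c$ over $K$. By Lemma 3, we may treat $c$ as an indeterminate.

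The first equation reads
$$\kappa=\frac{(u_i'\cdot c)^2|v_i'|^2}{(u_i\cdot c)^2|v_i|^2}.$$
The denominators for $i=1,2$ are coprime, so $\kappa$ is constant. The third equation at $c=0$ gives $\kappa=1$. Thus $u_i'$ is a multiple of $u_i$, and we rescale $u_i'$ and $v_i'$ to make $u_i'=u_i$.

The second equation becomes $c'\cdot v_i'=c\cdot v_i$. The function $c'-c$ is even in $c$. Odd parts give $v_i'=v_i$, and even parts then give $c'=c$. By (G2), every $\epsilon_i$ is $+1$, which also determines $O$. □

**Lemma 8 (attention step):** Let $j\ge3$ be odd, $t=|y|\ge t_0+2$ and $t'=|y'|$. Suppose that $h_j'(y')=Oh_j(y)$, with $O$ orthogonal over $K$. Then $H'(t'-1)\ge H(t-1)$.

In the case of equality, $H'=H$, $t'=t$ and $h'_{j-1}(y')=Oh_{j-1}(y)$. Moreover, after reordering heads, there are permutations $\sigma_i$ of the positions such that
$$s'_{i,\sigma_ir}-s'_{i,\sigma_i\rho}=s_{ir}-s_{i\rho},\qquad M_i'n'^{\,\sigma_ir}=OM_in^r.\tag{4}$$

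Proof: Put $Z_i=\sum_re^{s_{ir}-s_{i1}}$. These are linear polynomials in disjoint sets of independent variables. No head of A has all its values equal, so the least common denominator of the coordinates of $h_j$ is $\prod Z_i$.

This product divides $\prod Z_i'$, taken over the heads of B whose values are not all equal. Comparing the dimensions of Newton polytopes proves the inequality.

In the case of equality, no head was omitted and B's exponents are independent. So $\prod Z_i'$ is also the least common denominator, and the two products differ by a unit.

Each Newton polytope is a product of simplices, with one term at each vertex. Two edges at a vertex belong to the same factor exactly when they span a triangular face. Hence the factors correspond, $H'=H$ and $t'=t$. Dividing the terms adjacent to one vertex by the term at that vertex gives the first half of (4).

Thus $p'_{i,\sigma_ir}=p_{ir}$. Comparing coefficients in $p$ shows that
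$$\kappa_i=M_i'n'^{\,\sigma_ir}-OM_in^r$$
does not depend on $r$, and that $h'_{j-1}+\sum\kappa_i=Oh_{j-1}$.

Fix $i$, and put $a_r=M_i'n'^{\,\sigma_ir}$ and $e_r=OM_in^r$. At level $j-1$, each $a_r$ has a single class. The vectors $e_t,e_{t-1},e_{t-2}$ are nonzero and have distinct classes. So the equation $a_t-a_r=e_t-e_r$ forces $a_t\in\{e_t,-e_r\}$ for both $r=t-1$ and $r=t-2$. Hence $a_t=e_t$ and $\kappa_i=0$. □

**Proof of Lemma 5:** Apply Lemmas 7 and 8 alternately, from sublayer $J$ down to sublayer 3. The first two applications give $m'=m$, $d'=d$, $H'=H$ and $t'=t$. Each attention step gives $Q'_{j-1}=Q_{j-1}$, which permits the next MLP step.

Successive matrices $O$ agree on a vector $h_j(y)$ with algebraically independent coordinates, so they are equal. All MLPs of the core therefore match under one $O$.

It remains to align the positions. Let $W=\{t-k-k',\dots,t\}$. At sublayer $J-1$, put $\sigma=\sigma_1$. For $r\in W$, equation (4) shows that $Q_{J-2}(y_{\le r})$ and $Q'_{J-2}(y'_{\le\sigma r})$ define the same class.

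Since $J\ge6$, we can apply Lemma 7 at $J-2$ and then Lemma 8 at $J-3$. This gives $\sigma r\ge r$ for all $r\in W$, so $\sigma$ fixes $W$ pointwise. Continuing the descent for these prefixes yields
$$n_j'(y'_{\le r})=On_j(y_{\le r})\qquad(r\in W,\ 2\le j\le J-2).$$

Now take any head $i$ in an attention sublayer $j\ge3$. We show by downward induction that $\sigma_i$ fixes $W$. Suppose it fixes all positions above $\rho\in W$. Then $\rho=\sigma_ir$ for some $r\le\rho$, and (4) gives
$$M_i'On^\rho=OM_in^r\ne0.$$
Lemma 3 rules out $r<\rho$. So $r=\rho$, and Lemma 3 also gives $M_i'=OM_iO^\top$.

Finally, put $T(\Delta)=O^\top S_i'(\Delta)O-S_i(\Delta)$. By (4),
$$(n^t)^\top T(\Delta)n^{t-\Delta}=(n^t)^\top T(0)n^t\qquad(1\le\Delta\le k+k').$$
The two vectors are jointly algebraically independent over $K$, so $T(\Delta)=0$ in this range. By Cayley–Hamilton, $T$ satisfies a linear recurrence of order $k+k'$. The recurrence is reversible because $\Theta$ and $\Theta'$ are invertible. Thus $T$ vanishes identically. □

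## Determining LLM Ownership Identity

We metrize cores of equal $(d,L,H,m)$ by Euclidean distance, weighting $S_i(\Delta)$ by $2^{-\Delta}$ and minimizing over the compact symmetry group. Cores of different sizes lie in separate components.

Fix a countable union $\mathcal G$ of compact sets of generic bodies. By Lemma 1 and inner regularity, $\mathcal G$ can be chosen to have full measure in every admissible shape. It then almost surely contains any such model whose weights have a density, however strongly they depend on the owner's weights.

The deployments of bodies in $\mathcal G$ are covered by countably many compact families $\mathcal D_1,\mathcal D_2,\dots$. To obtain one, fix a program, a compact set of bodies, the length of the list and a bound on its entries. The discrete choices range over a product of finite sets, which is compact.

Enumerate the input-answer pairs, and put $\rho(p,p')=\sum_a2^{-a}|p_a-p_a'|$ for behaviors $p,p'$. Both behavior and core are continuous on each family. The search below follows the method of Cover [5] and Dembo and Peres [6].

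**The Estimator Algorithm**

At stage $n$:

1. Estimate each of the first $n$ answer probabilities from $n^3$ queries. Set the other coordinates of the estimate $\hat p$ to zero.
2. Find the first $i\le n$ for which $\mathcal D_i$ has a member with behavior within $1/n$ of $\hat p$.
3. Output the core of such a member, or an arbitrary core if there is none.

**Theorem 2:** For every nondegenerate deployment of a body in $\mathcal G$, the output converges almost surely to the true core.

Proof: Let $p$ be the true behavior. By Hoeffding's inequality, the probability that one of the $n$ estimates errs by more than $1/(2n)$ is at most $2ne^{-n/2}$. By Borel–Cantelli, $\rho(\hat p,p)\le1/n$ for all large $n$, almost surely.

Let $\mathcal D_i$ be the first family that realizes $p$. The finitely many earlier families stay a positive distance from $p$, so Step 2 eventually always selects $i$. Every limit point of the selected members has behavior $p$. By Theorem 1, it has the true core. Compactness gives convergence. □

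**The Hypothesis Test**

A test issues a verdict after every query. It is *foolproof* on a deployment if, almost surely, only finitely many verdicts are wrong.

**Theorem 3:** Let $\mathcal S$ and $\mathcal I$ be disjoint sets of cores of bodies in $\mathcal G$. The following are equivalent.

1. One black-box test is foolproof on every nondegenerate deployment of every body in $\mathcal G$ whose core lies in $\mathcal S\cup\mathcal I$.
2. There is a foolproof white-box test: a sequence of continuous functions on $\mathcal S\cup\mathcal I$ that converges to 1 on $\mathcal S$ and to 0 on $\mathcal I$.
3. Each of $\mathcal S$ and $\mathcal I$ is a countable union of relatively closed subsets of $\mathcal S\cup\mathcal I$.

Proof: (3 ⇒ 1) Cover $\mathcal S$ by countably many closed sets that miss $\mathcal I$, and label them "stolen". Cover $\mathcal I$ in the same way, with the label "innocent". Intersect the preimages of these sets with the $\mathcal D_i$ to obtain countably many labeled compact families.

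Run the estimator on these families and report the label most recently selected. As before, the selection settles on a family that realizes the true behavior. By Theorem 1, that family has a member with the true core, so its label is correct.

(1 ⇒ 3) Deploy each body by making one call on the user's context, with two logits: zero and the first coordinate of $n_J$. This is nondegenerate by Corollary 1. The probability $\phi_n$ that verdict $n$ is "stolen" is continuous in the weights. The set
$$\mathcal G\cap\bigcup_N\bigcap_{n\ge N}\{\phi_n\ge1/2\}$$
is a countable union of compact sets. So is its image in the space of cores, which contains $\mathcal S$ and misses $\mathcal I$. The argument for $\mathcal I$ is symmetric.

(2 ⇒ 3) If the functions are $f_n$, then $\mathcal S=\bigcup_N\bigcap_{n\ge N}\{f_n\ge1/2\}$, and similarly for $\mathcal I$.

(3 ⇒ 2) We may assume both sets are nonempty. Write them as increasing unions of nonempty relatively closed sets $\mathcal S_n$ and $\mathcal I_n$. Take
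$$f_n=\frac{\operatorname{dist}(\cdot,\mathcal I_n)}{\operatorname{dist}(\cdot,\mathcal I_n)+\operatorname{dist}(\cdot,\mathcal S_n)}.\qquad\square$$

**Specific Examples**

A closed set and its complement satisfy condition 3. Within $\mathcal G$, each of the following questions therefore has a test that is foolproof on nondegenerate deployments.

- Is the suspect's core exactly the owner's?
- Is it a fine-tune within a prescribed distance of the owner's core?
- After some alignment, does each of its gate matrices differ from the owner's by rank at most $r$?
- Does a given continuous white-box similarity score reach a given threshold?

**Corollary 2:** Let $\mathcal D$ be a compact set of nondegenerate deployments in some $\mathcal D_i$, and let $\varepsilon>0$. There is $\eta>0$ such that finitely many queries estimate the core within $\varepsilon$, with any prescribed confidence, uniformly over $\mathcal D$. This remains true if rounding moves the behavior by at most $\eta$.

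Proof: By Theorem 1 and compactness, there is $\eta>0$ such that members with behaviors within $4\eta$ have cores within $\varepsilon$. Estimate the observed behavior within $\eta$ and choose the nearest member of $\mathcal D$. □

## Impersonation Attacks

We now allow an impersonator of any architecture. Zhang et al. [17] give a spoofing lower bound for a single matrix under low-rank adaptation, and they spoof finite tests in practice. Saha et al. [18] prove lower bounds for circuits that compute a transformer on all inputs and all weights. Our impersonator has an easier task: it may be tailored to one model and one finite set of prompts.

A *computation over a field $K$* is a finite sequence of complex numbers. Each is algebraic over $K$ and its predecessors, or is the exponential or a logarithm of a predecessor. The *cost* is the number of exp and log steps. Arithmetic, roots, branching and reuse across prompts are free.

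**Theorem 4:** Let A be generic, and let $Y$ be a finite set of contexts of length at least two. For $y\in Y$, let $w_y\in\mathbb R^d$ be nonzero. Let $K\supseteq C$ contain A's weights and all the $w_y$, with $\operatorname{td}(K/C)=P<\infty$.

If a computation over $K$ produces every $w_y\cdot n_J(y)$, then its cost is at least
$$\sum_{y\in Y'}\big(Lm+(L-1)H(|y|-1)\big)$$
for some $Y'\subseteq Y$ with $|Y\setminus Y'|\le2P$.

Comment: Each summand is the number of exponentials that A itself needs at that position after its first sublayer. Some exceptions are unavoidable, since a real constant can store an answer. Passing Bao's temperature test on all the prompts for one token pair makes A's logit gap an affine function of the impersonator's. So the theorem applies, with two extra constants. It concerns exact computation of logits, not approximation or sampling by other means.

Proof: Let $U(y)$ collect the exponents of sublayers $2,\dots,J$. List all prefixes of members of $Y$ by length as $y_1,\dots,y_N$. Let $V_0$ be spanned over $\mathbb Q$ by $C$ and their first-sublayer exponents, and put $V_a=V_{a-1}+\operatorname{span}U(y_a)$. Let $\Gamma$ be spanned by the arguments of the computation's exponentials and the values of its logarithms. The cost is at least $\dim\Gamma$.

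*Step 1: discard at most $2P$ contexts.* Use $\delta$ from (2). Adjoining $x$ to $\Lambda$ cannot increase $\delta$ if $x$ or $e^x$ is algebraic over $K(\Lambda,e^\Lambda)$. So $\delta(V_a)$ and $\delta(V_a+\Gamma)$ are nonincreasing integer sequences in $[-P,0]$. Let $Y'$ consist of the members of $Y$ at which neither sequence drops.

Fix $y=y_a\in Y'$, and put $\Omega=V_{a-1}+\Gamma$. We will prove that
$$U(y)\subset\Omega.\tag{5}$$
This suffices. By (G1) and (5),
$$\sum_a|U(y_a)|\le\dim\big((V_N+\Gamma)/V_0\big)\le\dim\Gamma+\sum_{y_a\notin Y'}|U(y_a)|.$$

*Step 2: derivations.* Put
$$\Phi_1=\operatorname{acl}(K,V_{a-1},e^{V_{a-1}}),\quad\Phi_j=\operatorname{acl}(\Phi_{j-1},e^{U_j(y)}),\quad\Psi=\operatorname{acl}(K,\Omega,e^\Omega).$$
Since the first sequence does not drop, (G1) shows that $e^{U(y)}$ is algebraically independent over $\Phi_1$. The probabilities $p_{ir}$, $r\ge2$, of sublayer $j$ are therefore indeterminates over $\Phi_{j-1}$.

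Since the second sequence does not drop, the exponentials of a basis of $\operatorname{span}U(y)$ modulo $\Omega$ are algebraically independent over $\Psi$. Let $\lambda:V_a+\Gamma\to\mathbb Q$ be any $\mathbb Q$-linear map that vanishes on $\Omega$. Then there is a derivation $D$ of $\operatorname{acl}(\Psi,e^{U(y)})$ over $\Psi$ with
$$De^x=\lambda(x)e^x\qquad(x\in U(y)).$$
It preserves each $\Phi_j$. Writing $\lambda_{ir}=\lambda(s_{ir}-s_{i1})$, we have
$$Dp_{ir}=p_{ir}\Big(\lambda_{ir}-\sum_\rho\lambda_{i\rho}p_{i\rho}\Big).\tag{6}$$
To prove (5), we show that every such $\lambda$ vanishes on $U(y)$.

*Step 3: the last MLP.* Write $\ell=w_y\cdot h_J=\ell_0+\sum\ell_ip_i$, $Q=Q_J$ and $\lambda_i=\lambda_{i2}$. By (G2), at least $m-d+1\ge d+1\ge3$ of the $\ell_i$ are nonzero.

The computed number $\ell/\sqrt Q$ lies in $\Psi$. Hence $2Q\,D\ell=\ell\,DQ$ in $\Phi_{J-1}[p]$. The linear polynomial $\ell$ has real zeros and $Q$ has none, so $\ell$ does not divide $Q$. Thus $\ell$ divides $D\ell$. Comparing quadratic parts gives
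$$\sum\lambda_i\ell_ip_i^2=\Big(\sum\ell_ip_i\Big)\Big(\sum\mu_ip_i\Big)$$
for some $\mu_i$. The cross terms give $\ell_i\mu_l+\ell_l\mu_i=0$ for $i\ne l$. With three nonzero $\ell_i$, this forces $\mu=0$. So $\lambda_i=0$ whenever $\ell_i\ne0$.

This holds for every $\lambda$, so at least $d$ of the numbers $g_i\cdot n_{J-1}$ lie in $\Omega\subset\Psi$. By (G2), $n_{J-1}$ and $h_{J-1}$ have coordinates in $\Psi$. Consequently $D\ell=0$, and so $DQ=0$. The coefficient of $p_i^3$ in $DQ$ is $-2\lambda_i|b_i|^2$. Thus $\lambda$ vanishes on $U_J(y)$.

*Step 4: descent.* Suppose $Dh_j=0$ for some $j\ge2$, as we have just shown for $j=J-1$. By (1) and (6), the quadratic part of $Dh_j$ is
$$-\sum_i\Big(\sum_{r\ge2}\lambda_{ir}p_{ir}\Big)\Big(\sum_{r\ge2}p_{ir}(b_{ir}-b_{i1})\Big).$$
Different $i$ involve different variables, and each second factor is nonzero by (G2) and (G3). So $\lambda$ vanishes on $U_j(y)$.

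The constant term gives $D(h_{j-1}+\sum_ib_{i1})=0$. Each $b_{i1}$ is zero or belongs to the first position, so its coordinates lie in $\Phi_1\subseteq\Psi$. Hence $Dh_{j-1}=0$, and induction proves (5). □

## Conclusion

For generic Llama-style models in exact arithmetic, every nondegenerate sampling pipeline reveals the core. On a full-measure set of weights, the threat models about cores that admit foolproof black-box tests are those that admit foolproof white-box tests. Exact impersonation by an exp-log computation saves no exponentials beyond the first sublayer, except on boundedly many prompts.

Our tests are existence results. Effective rates for restricted pipelines, recovery of the first block, and greedy decoding under restricted masking rules remain open.

## Appendix

**Proof of Lemma 1:** Conditions (G1)–(G3) require countably many analytic functions of the weights to be nonzero. It suffices to show that none of them vanishes identically.

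*A test family.* Set the output weights of all sublayers after the first to zero, and multiply those of the first by $\tau$. For $j\ge1$ we then have
$$h_j(y)=h_0(y)+\tau\mu(y),\qquad q_y(\tau)=1+|h_0(y)+\tau\mu(y)|^2.$$
We claim that, for almost every choice of embeddings and first-sublayer weights, the $q_y$ have degree two and are pairwise nonproportional. It suffices to treat one pair $y\ne z$ at a time.

Choose a token whose set of distances from the end is $D$ in $y$ and a different set in $z$. Embed this token as $(1,1,0,\dots)$ and all others as $(1,-1,0,\dots)$. Use a single head with constant query $\xi$. Give the chosen token key $\kappa$ and a unit value, and give the other tokens zero keys and values. Then
$$|\mu(y)|=\frac{Z}{Z+|y|-|D|},\qquad Z=\sum_{\Delta\in D}e^{\xi^\top\Theta^\Delta\kappa}.$$
Choose $\xi$ so that the row vectors $\xi^\top\Theta^\Delta$ are distinct. The exponentials are then linearly independent functions of $\kappa$. So this function of $\kappa$ determines $D$; the case $|D|=|y|$ occurs only for the start token alone.

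Thus $|\mu(y)|\ne|\mu(z)|$ for some $\kappa$. Since $q_y(0)=q_z(0)$, the polynomials are not proportional. Choosing the start token shows that $\mu(y)$ is not identically zero. This proves the claim.

The $q_y$ are positive quadratics, so they are squarefree and pairwise coprime. Products of distinct $\sqrt{q_y}$ are therefore linearly independent over $\mathbb C(\tau)$.

*(G1).* Suppose a forbidden relation holds identically. Take a head or neuron that occurs in it, in the highest sublayer that occurs. Only its terms depend on its $W_i^Q$ or $g_i$, and they do so linearly. So their sum vanishes identically. Restrict to the test family.

For a neuron, the term at $y$ is a polynomial in $\tau$ divided by $\sqrt{q_y}$, and it is nonzero for suitable $g_i$. So every coefficient vanishes.

For a head, rewrite the sum in terms of scores. The coefficients at each context then add to zero. The score at a position $r<|y|$ is a polynomial divided by $\sqrt{q_yq_{y_{\le r}}}$, and it is nonzero for suitable query and key weights. These radicals are all different, and the scores at $r=|y|$ are rational in $\tau$. So the coefficients with $r<|y|$ vanish, and hence all do.

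*Affine independence in (G3).* Fix $d+1$ contexts, and silence the sublayers after the second. By the claim, we can take the vectors $n_1(y)$ to have distinct nonzero norms. Choose $g$ so that the numbers $c_y=g\cdot n_1(y)$ have distinct nonzero absolute values.

The functions $\tau\mapsto\tau c_y/(1+e^{-\tau c_y})$ are linearly independent. Indeed, in any nontrivial combination, the term with the largest $|c_y|$ has a pole at $\pi\sqrt{-1}/c_y$ that no other term has.

Take $u_i=g$ and $g_i=\tau_ig$. We can choose the $\tau_i$ so that the activations of $d+1$ neurons on the $d+1$ contexts form an invertible matrix. The $v_i$ can then place the vectors $h_2(y)$ anywhere. In particular, the vectors $n_2(y)$ can be made affinely independent.

*The remaining conditions.* Each is either a nonzero polynomial condition on one sublayer's weights, or follows by choosing those weights against inputs that are nonzero and distinct. The test family supplies such inputs. □
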